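# SHARP BOUNDS FOR THE COST OF AN UNKNOWN REFERENCE DISTRIBUTION IN THE RELATIVE DENSITY MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ be the density of $F_0(X)$, where $F_0$ is the distribution function of a reference variable $X_0$. Suppose that $n$ copies of $X$ and $n_0$ copies of $X_0$ are observed. For smoothness $\alpha\ge1$, Chagny and Lacour showed that $n_0$ of order $n$ suffices to estimate $r$ at the same quadratic rate as with a known $F_0$. We determine how large $n_0$ must be for the reference sample to replace $F_0$ in all decision problems about $r$ with bounded loss. On an $\alpha$-Hölder ball of densities bounded away from zero, the Le Cam deficiency caused by not knowing $F_0$ has exact order
$$\min\Big\{1,\ \frac{n^{1+1/(4\alpha+2)}}{n_0}+\sqrt{\frac{n}{n_0^{\alpha}}}\Big\},$$
for every $\alpha>0$ and all sample sizes. Samples of comparable sizes are therefore never enough, and the required size changes regime at $\alpha=(1+\sqrt{33})/8$. The lower bound covers all procedures. It is attained by a randomized rank procedure which uses the parameters of the ball.

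**Keywords:** Le Cam deficiency, lower bounds, ranks, relative density, two-sample problem.

**AMS Subject Classification 2020:** 62B15; 62G07; 62G30.

## 1. Introduction

**1.1. Statistical model.** Let $F_0$ be a continuous cumulative distribution function (c.d.f.), and let $r$ be a density on $[0,1]$ with c.d.f. $R$. We observe two independent i.i.d. samples: $X_1,\dots,X_n$ with c.d.f. $F=R\circ F_0$, and $X_{0,1},\dots,X_{0,n_0}$ with c.d.f. $F_0$. Their joint law is written $P_{r,F_0}$. The function $r$ is the *relative density*.

A statistician who knows $F_0$ can compute the *relative sample* $U_i=F_0(X_i)$, whose law is $r^{\otimes n}$. We ask how well this sample can be imitated without that knowledge. For a class $\mathcal S$ of relative densities, set
$$\delta_{\mathcal S}(n,n_0)=\inf_K\ \sup_{r\in\mathcal S,\ F_0}\ \mathrm{TV}\big(KP_{r,F_0},\,r^{\otimes n}\big).\tag{1}$$
Here TV is the total variation distance, and $K$ ranges over the Markov kernels from the data to $[0,1]^n$. We call the output of $K$ a *pseudo-sample*.

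The quantity (1) is the deficiency of Le Cam (1964). If a procedure designed for the relative sample is applied to a pseudo-sample, its risk for any loss with values in $[0,1]$ changes by at most the distance in (1).

**1.2. Motivation.** The usual estimators of $r$ treat the values $\hat F_0(X_i)$, with $\hat F_0$ the empirical reference c.d.f., as a substitute for the relative sample. Examples are the kernel estimator of Ćwik and Mielniczuk (1993) and the projection estimator of Chagny and Lacour (2015). The latter paper proves that the minimax quadratic risk over Besov balls of smoothness $\alpha\ge1$ has order $(n^{-1}+n_0^{-1})^{2\alpha/(2\alpha+1)}$. Holzmann and Meister (2026) obtain the analogous rate for the density ratio on the original scale.

The upper bound of Chagny and Lacour is proved by reduction to the case of a known $F_0$, for one loss and one family of estimators. The strongest improvement would be a reduction valid for all procedures at once, including tests and confidence sets. This is possible exactly when (1) is small.

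We know of no earlier determination of (1). Hájek (1974) proved that ranks are asymptotically sufficient in the Bahadur sense, which is a different criterion. The closest results on deficiencies concern a single sample. Nussbaum (1996) established the equivalence of density estimation and Gaussian white noise. Ray and Schmidt-Hieber (2018) found the order of the corresponding deficiencies for smoothness in $(1/2,1]$. The value of additional observations was studied by Mammen (1986), Low and Zhou (2007) and Axelrod et al. (2022). In regular models of dimension $d$, these works lead to a deficiency of order $\sqrt d$ times the fraction of missing observations. One of our two terms has this form.

**1.3. Contribution and overview.** We find the order of (1), without logarithmic factors, on Hölder balls of densities bounded away from zero (Theorem 5). The deficiency tends to zero if and only if
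$$n_0/n^{\kappa(\alpha)}\to\infty,\qquad \kappa(\alpha)=\max\Big\{\frac1\alpha,\ 1+\frac1{4\alpha+2}\Big\}.\tag{2}$$
For Lipschitz relative densities the condition is $n_0\gg n^{7/6}$. The plug-in values $\hat F_0(X_i)$, even after jittering, would need $n_0\gg n^2$.

We also find the worst deficiency over subclasses of a given dimension. For a fixed dimension, the condition $n_0\gg n$ is sufficient if and only if $\alpha\geq1$. The restriction $\alpha\ge1$ of Chagny and Lacour is thus a true boundary for a general reduction to a known $F_0$.

Section 2 builds a pseudo-sample from each pilot guess of $r$. Section 3 selects the pilot from the data and states the upper and lower bounds. Section 4 contains the proofs.

## 2. The collection of pseudo-samples

**2.1. Classes of relative densities.** Fix $\alpha>0$ and $L>1$. With $\ell=\lceil\alpha\rceil-1$, let
$$\|h\|_{(\alpha)}=\max_{0\le j\le\ell}\|h^{(j)}\|_\infty+\sup_{u\ne v}\frac{|h^{(\ell)}(u)-h^{(\ell)}(v)|}{|u-v|^{\alpha-\ell}} .$$
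Let $\mathcal H$ be the set of densities $r$ on $[0,1]$ with $\|r\|_{(\alpha)}\le L$ and $r\ge1/L$. It is a compact convex subset of $L^2([0,1])$, whose norm is written $\|\cdot\|$. We put
$$\beta=\min(\alpha,2),\qquad\gamma=\min(\alpha,1).$$
Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and depend only on $(\alpha,L)$.

**2.2. The plug-in pseudo-sample.** The values $\hat F_0(X_i)$ lie on a grid, so their law is singular with respect to $r^{\otimes n}$. The natural remedy is to use
$$\tilde U_i=\frac{n_0\hat F_0(X_i)+\zeta_i}{n_0+1},$$
with independent uniform variables $\zeta_i$. When $r=1$, each $\tilde U_i$ is exactly uniform. However, the grid cells that they occupy follow a Pólya urn, as is known for conformal $p$-values (Gazin et al., 2024). This dependence is costly.

**Proposition 1.** *If $r=1$, the total variation distance between the law of $(\tilde U_i)_{i\le n}$ and $r^{\otimes n}$ is at least* $\min\{1/18,\ n(n-1)/(6(n_0+1))\}$.

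**2.3. Construction for a fixed pilot.** Let $g\in\mathcal H$ be a pilot density with c.d.f. $G$. Suppose that two groups of $m\ge1$ reference observations are available. For $0\le k\le m$, let $g_k$ be the mean of $g$ over $[k/(m+1),(k+1)/(m+1)]$. The kernel $K_g$ is defined by the following steps.

1. Compute the empirical c.d.f. $\hat F_0$ of the first group.
2. Accept each point $x$ of the second group independently, with probability $g_{m\hat F_0(x)}/L$. Keep the first $m'=\lfloor m/(2L^2)\rfloor$ accepted points. If there are fewer, stop and return $(0,\dots,0)$.
3. Let $\rho_i$ be the rank of $X_i$ among $X_1,\dots,X_n$ and the $m'$ kept points. Draw $n+m'$ new uniform variables, and let $Y_i^*$ be the $\rho_i$-th smallest.
4. Return $(G^{-1}(Y_i^*))_{i\le n}$.

Only the ranks of the data are used. Step 3 is the randomization of Bell and Doksum (1965), which yields an exactly uniform sample when the two populations coincide. Step 2 brings the reference population close to that of $X$, and Step 4 restores the scale.

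**Proposition 2.** *For all $r,g\in\mathcal H$, all continuous $F_0$ and all $n,m\ge1$,*
$$\mathrm{TV}(K_gP_{r,F_0},r^{\otimes n})\le C\Big\{\sqrt{\frac n{m^\beta}}+\frac nm\Big(1+\sqrt n\,\|g-r\|+n\|G-R\|^2\Big)\Big\}.$$

A good pilot must therefore estimate both $r$ and its c.d.f. well.

## 3. Optimal imitation of the relative sample

**3.1. Pilot selection.** Let $\mathcal S\subset\mathcal H$ and $d\ge1$. We measure the size of $\mathcal S$ by its quadratic risk in ordinary density estimation.

**(E)** For each $1\le k\le n$, there is an estimator $\check r_k$, based on $k$ i.i.d. observations with density $r$, such that $\sup_{r\in\mathcal S}\mathbb E\|\check r_k-r\|^2\le d/k$.

Let $\hat R_k$ be the empirical c.d.f. of these observations, and define
$$\hat g=\operatorname*{argmin}_{g\in\mathcal H}\big\{d^{-1}\|g-\check r_k\|^2+\|G-\hat R_k\|^2\big\}.\tag{3}$$
For $k=0$, set $\hat g=1$.

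As no sample from $r$ is observed, the final kernel is recursive. If $n_0\le2$, it returns $(0,\dots,0)$. Otherwise, put $k=\lfloor n/100\rfloor$ and form three reference groups of size $m=\lfloor n_0/3\rfloor$.

- Apply the procedure to $X_1,\dots,X_k$ and one reference group, to obtain $k$ pseudo-observations.
- Compute $\hat g$ from these pseudo-observations.
- Apply $K_{\hat g}$ to $X_{k+1},\dots,X_n$ and the other two groups, and append the result.

Localizing with a pilot computed from data already converted is an idea from Nussbaum (1996).

**3.2. Upper bound.**

**Theorem 3.** *Let $\mathcal S\subset\mathcal H$ satisfy (E). The rank-based kernel $K$ of Section 3.1 satisfies*
$$\sup_{r\in\mathcal S,\,F_0}\mathrm{TV}(KP_{r,F_0},r^{\otimes n})\le C\Big(\sqrt d\,\frac n{n_0}+\sqrt{\frac n{n_0^\alpha}}\Big).$$

**3.3. Optimality in the minimax sense.** Neither term can be improved, even by kernels which use more than the ranks. The dimension of a class means the dimension of its affine hull.

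**Theorem 4.** *Let $n,n_0\ge1$.*

*(i) There is $r_1\in\mathcal H$ such that*
$$\delta_{\{1,r_1\}}(n,n_0)\ge c\min\Big\{1,\sqrt{\frac n{(n+n_0)^\alpha}}\Big\}.$$

*(ii) For each integer $1\le D\le n^{1/(2\alpha+1)}$, there is a class $\mathcal S\subset\mathcal H$ of dimension $D$ such that*
$$\delta_{\mathcal S}(n,n_0)\ge c\min\Big\{1,\sqrt D\,\frac n{n+n_0}\Big\}.$$

*Both bounds remain true if $F_0$ is required to have a $C^\infty$ density on $[0,1]$ with values in $[1/2,2]$.*

The two bounds have different causes. In (i), $r_1$ oscillates on the scale $(n+n_0)^{-1/2}$, at which the data no longer locate $F_0(X_i)$. In (ii), a fraction of order $n/(n+n_0)$ of the information is lost in each of $D$ directions.

**3.4. The order of the deficiency.**

**Theorem 5.** *Let $\alpha>0$ and $L>1$. Uniformly in $n,n_0\ge1$,*
$$\delta_{\mathcal H}(n,n_0)\asymp\min\Big\{1,\ \frac{n^{1+1/(4\alpha+2)}}{n_0}+\sqrt{\frac n{n_0^\alpha}}\Big\}.\tag{4}$$
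*Moreover, uniformly in $n,n_0$ and the integer $d\ge1$,*
$$\sup_{\mathcal S\subset\mathcal H,\ \dim\mathcal S\le d}\delta_{\mathcal S}(n,n_0)\asymp\min\Big\{1,\ \sqrt{\min(d,n^{1/(2\alpha+1)})}\ \frac n{n_0}+\sqrt{\frac n{n_0^\alpha}}\Big\}.\tag{5}$$

Criterion (2) follows from (4). Its two exponents coincide when $4\alpha^2-\alpha-2=0$, that is at $\alpha=(1+\sqrt{33})/8\approx0.843$. For fixed $d$, the quantity (5) tends to zero if and only if $n_0/n^{\max(1,1/\alpha)}\to\infty$.

**Remark 1.** The ranks can be simulated exactly from the relative sample by adding $n_0$ uniform variables. Since our kernel uses only ranks, (4) is also the order of the Le Cam distance between the two-sample rank experiment and density estimation on $\mathcal H$.

**Remark 2.** Theorem 4 uses only densities $1+h$, where $h$ is smooth, compactly supported in $(0,1)$ and small in the norm $\|\cdot\|_{(\alpha)}$. The lower bound in (4) therefore also holds on the Besov balls $B^\alpha_{2,\infty}$ of Chagny and Lacour, provided that the radius exceeds the norm of the constant $1$. The upper bound is proved only for $\mathcal H$, and its kernel depends on $(\alpha,L)$.

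## 4. Proofs

**4.1. Preliminary results.**

4.1.1. *Expansion of a product density.*

**Lemma 6.** *Let $q>0$ and $q_1$ be densities, $\eta=q_1/q-1$ and $x=n\int\eta^2q$. Then*
$$\Big\|q_1^{\otimes n}-q^{\otimes n}\Big(1+\sum_i\eta(y_i)\Big)\Big\|_1\le3x,\qquad\|q_1^{\otimes n}-q^{\otimes n}\|_1\le2\sqrt x .$$

*Proof.* Under $q^{\otimes n}$, the products $\prod_{i\in I}\eta(y_i)$ are orthogonal. If $x\le1$, the Cauchy–Schwarz inequality bounds the two norms by $(e^x-1-x)^{1/2}\le x$ and $(e^x-1)^{1/2}\le2\sqrt x$. If $x>1$, they are at most $2+\sqrt x$ and $2$. □

4.1.2. *The Bell–Doksum randomization as an operator.* Let $Y\in[0,1]^n$ have density $p$. Add $m\ge0$ independent uniform points, let $\rho$ be the vector of pooled ranks of the $Y_i$, and define $Y^*$ as in Step 3. Write $M_mp$ for the density of $Y^*$. The linear operator $M_m$ is a contraction of $L^1$. With $\Gamma(u,v)=\min(u,v)-uv$, define, at points with distinct coordinates,
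$$\mathcal Ap=\sum_{i,j=1}^n\partial_i\big(\Gamma(y_i,y_j)\,\partial_jp\big).$$

**Lemma 7.** *If $p$ is twice continuously differentiable on $[0,1]^n$, then $\|M_mp-p\|_1\le\|\mathcal Ap\|_1/(m+1)$.*

We prove this by identifying $M_m$ with the Bernstein–Durrmeyer operator on a simplex. The spectral argument that follows is classical (Derriennic, 1985; Berens et al., 1992). We include it because the constant must not depend on $n$.

*Proof.* For a uniform sample, ranks and order statistics are independent. Hence, with expectations taken under the uniform law,
$$M_mp(Y)=\mathbb E\big[\mathbb E[p(Y)\mid\rho]\mid Y\big].$$
This operator is symmetric in $L^2$, and acts separately on each of the $n!$ simplices determined by the order of the coordinates. It is enough to work on $y_1<\dots<y_n$.

Let $s_0,\dots,s_n$ be the spacings of $y$, and $N_0,\dots,N_n$ the numbers of added points in them. Given $s$, the vector $N$ is multinomial with parameters $(m,s)$. Given $N$, the vector $s$ is Dirichlet with parameters $(N_a+1)_a$. Take a monomial of degree $k$ in the affine coordinates $s_0,\dots,s_{n-1}$. By the moment formulas for these two laws, $M_m$ multiplies it by
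$$\lambda_{m,k}=\frac{m(m-1)\cdots(m-k+1)}{(m+n+1)\cdots(m+n+k)},$$
up to terms of lower degree.

On the same simplex,
$$\mathcal A=\sum_{i,j}(y_{\min(i,j)}-y_iy_j)\partial_i\partial_j+\sum_j(j-(n+1)y_j)\partial_j .$$
So $\mathcal A$ multiplies a polynomial of degree $k$ by $-k(k+n)$, up to terms of lower degree. It is also symmetric, since the matrix $(\Gamma(y_i,y_j))$ annihilates the normal vector on each face.

Consequently, on the polynomials of degree $k$ orthogonal to those of lower degree, $M_m=\lambda_{m,k}$ and $\mathcal A=-k(k+n)$. Now
$$\lambda_{j,k}-\lambda_{j-1,k}=\frac{k(k+n)}{j(j+n)}\lambda_{j,k},\qquad\lim_{j\to\infty}\lambda_{j,k}=1 .$$
Summing over $j>m$ gives, for every polynomial $p$,
$$M_mp-p=\sum_{j>m}\frac{M_j\mathcal Ap}{j(j+n)} .$$
The weights add up to at most $1/(m+1)$, which proves the bound for polynomials. The general case follows by approximating $p$ uniformly together with its first two derivatives. □

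4.1.3. *An integration by parts.* The lower bounds use the identity behind the van Trees inequality (Gill and Levit, 1995). Fix a nonzero $T\in C_c^\infty(0,1)$, and let $\Phi_t$ be its flow:
$$\Phi_0(x)=x,\qquad\partial_t\Phi_t=T\circ\Phi_t.$$
Each $\Phi_t$ is a smooth c.d.f. on $[0,1]$, and $\partial_t\log\Phi_t'=T'\circ\Phi_t$. Thus $1/2\le\Phi'_t\le2$ for $|t|\le\sigma:=\log2/\|T'\|_\infty$. Let $\omega(t)=\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$. For a smooth function $\mu$ on $[0,1]^n$, write $\nabla_T\mu(u)=\sum_iT(u_i)\partial_i\mu(u)$.

**Lemma 8.** *Let $n\ge1$ and $n_0\ge0$. Let $r\ge1/2$ be a smooth density with $|r'|\le1$. Draw $t$ from $\omega$, draw the data from $P_{r,\Phi_t}$, and put $U_i=\Phi_t(X_i)$. There is a variable $S$ with $\mathbb ES^2\le C_T(n+n_0)$ such that*
$$\mathbb E[\phi\,\nabla_T\mu(U)]=-\mathbb E[\phi\,\mu(U)S]$$
*for all smooth $\mu$ and all bounded functions $\phi$ of the data. In particular, $\mathbb E[\phi S]=0$. The constant $C_T$ depends only on $T$.*

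*Proof.* Let $S$ be the derivative in $t$ of the joint log-density of $t$ and the data:
$$S=\frac{\omega'}{\omega}(t)+\sum_{j\le n_0}T'(\Phi_t(X_{0,j}))+\sum_{i\le n}\frac{(Tr)'}{r}(U_i).$$
The summands are independent and centered, with variances bounded in terms of $T$. For fixed data, $\partial_t\mu(U)=\nabla_T\mu(U)$. Integrate by parts in $t$, using $\omega(\pm\sigma)=0$. □

**4.2. Proof of Proposition 1.** We may assume $n\ge2$. Let $k$ be the largest integer not exceeding $n$ for which $x=k(k-1)/(2(n_0+1))$ is at most $1/2$. Then $k\ge2$, and either $k=n$ or $x\ge1/6$.

Consider the event that the first $k$ coordinates fall in distinct cells of the regular partition into $n_0+1$ cells. For a uniform sample, its probability is
$$A=\prod_{i=1}^{k-1}\Big(1-\frac i{n_0+1}\Big)\ge1-x.$$
Given the order of the reference sample and of $X_1,\dots,X_i$, the point $X_{i+1}$ falls in each of the $n_0+i+1$ gaps with equal probability. For $(\tilde U_i)$, the event therefore has probability
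$$\prod_{i=1}^{k-1}\frac{n_0+1-i}{n_0+1+i}\le\frac A{1+x}.$$
The difference is at least $(1-x)x/(1+x)\ge x/3$. □

**4.3. Proof of Proposition 2.** The bound is trivial if $n>m^\gamma$, so assume $n\le m^\gamma$. Since $K_g$ uses only ranks, we may take $F_0$ uniform. Define
$$w(u)=g_{m\hat F_0(u)},\qquad W(u)=\int_0^uw,\qquad Z=W(1),\qquad\tilde G=W/Z,$$
$$q=(r/g)\circ G^{-1},\qquad\tilde q=(Zr/w)\circ\tilde G^{-1}.$$

Every acceptance probability is at least $L^{-2}$. By Chebyshev's inequality, Step 2 fails with probability at most $4L^2/m$. At this cost in total variation, we may suppose that the second group is infinite.

Given the first group, the kept points are then i.i.d. with c.d.f. $\tilde G$. Applying $\tilde G$ preserves ranks, makes these points uniform, and gives each $X_i$ the density $\tilde q$. Hence $Y^*$ has density $M_{m'}(\mathbb E\tilde q^{\otimes n})$. Since $G^{-1}$ transports $q$ to $r$, it remains to compare this density with $q^{\otimes n}$. We use two lemmas, proved below.

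**Lemma 9.** *Uniformly in $y\in(0,1)$,*
$$\mathbb E(\tilde q(y)-q(y))^2\le Cm^{-\gamma},\qquad|\mathbb E\tilde q(y)-q(y)|\le Cm^{-\beta/2}.$$

**Lemma 10.** *Let $f=1+h$ be a twice continuously differentiable density with $c\le f\le C$, and let $H(u)=\int_0^uh$. Then*
$$\|\mathcal Af^{\otimes n}\|_1\le C\big\{\sqrt n\|f''\|_\infty+n(1+\|f'\|_\infty^2)+n^{3/2}\|h\|+n^2\|H\|^2\big\}.$$

Apply Lemma 6 with $q_1=\tilde q$, and average the expansion over the first group before taking the norm of its linear term. With Lemma 9, this gives
$$\|\mathbb E\tilde q^{\otimes n}-q^{\otimes n}\|_1\le C\big(\sqrt n\,\|\mathbb E\tilde q-q\|+n\,\mathbb E\|\tilde q-q\|^2\big)\le C\Big(\sqrt{\frac n{m^\beta}}+\frac n{m^\gamma}\Big).\tag{6}$$

We next smooth $q$, which satisfies $q\ge L^{-2}$ and $\|q\|_{(\beta)}\le C$. Extend it beyond $[0,1]$ by constants if $\beta\le1$, and by tangent lines otherwise. Convolve with a smooth even probability kernel supported in $[-cm^{-1/2},cm^{-1/2}]$, with $c$ small, and normalize on $[0,1]$. The resulting density $f$ is bounded above and below, and
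$$\|f-q\|_\infty\le Cm^{-\beta/2},\qquad\|f'\|_\infty\le Cm^{(1-\gamma)/2},\qquad\|f''\|_\infty\le Cm^{1-\beta/2}.$$
The c.d.f. of $q$ is $R\circ G^{-1}$. A change of variables therefore gives, in the notation of Lemma 10,
$$\|h\|\le C(\|g-r\|+m^{-\beta/2}),\qquad\|H\|\le C(\|G-R\|+m^{-\beta/2}).$$

By contraction and Lemma 7,
$$\|M_{m'}\mathbb E\tilde q^{\otimes n}-q^{\otimes n}\|_1\le\|\mathbb E\tilde q^{\otimes n}-q^{\otimes n}\|_1+2\|f^{\otimes n}-q^{\otimes n}\|_1+\frac{2L^2}m\|\mathcal Af^{\otimes n}\|_1 .$$
Use (6), Lemma 6 and Lemma 10 for the three terms. Since $n\le m$ and $n\le m^\beta$, their sum is at most
$$C\Big\{\sqrt{\frac n{m^\beta}}+\frac n{m^\gamma}+\frac nm\big(\sqrt n\|g-r\|+n\|G-R\|^2\big)\Big\}.$$
Finally, $n/m^\gamma$ equals $n/m$ if $\alpha\ge1$, and is at most $\sqrt{n/m^\beta}$ if $\alpha<1$. □

4.3.1. *Proof of Lemma 9.* Let $V_1,\dots,V_m$ be the first group. Put $\xi(v)=\hat F_0(v)-v$ and $\epsilon=\|\xi\|_\infty+\|W-G\|_\infty$. Note that $\|\xi\|_\infty\ge1/(2m)$ and $\epsilon\le C$. We first show that
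$$\mathbb E\epsilon^2\le C/m.\tag{7}$$

The bound for $\|\xi\|_\infty$ follows from the inequality $\mathbb P(\|\xi\|_\infty>x)\le Ce^{-2mx^2}$ of Dvoretzky et al. (1956). For $W$, represent the spacings of the $V_j$ as $\Delta_j=E_j/((m+1)\bar E)$, where $E_0,\dots,E_m$ are independent standard exponential variables with average $\bar E$. With $V_{(0)}=0$,
$$W(V_{(k)})-G\Big(\frac k{m+1}\Big)=\frac1{m+1}\sum_{j<k}g_j(E_j-1)+(1-\bar E)\sum_{j<k}g_j\Delta_j .$$
By Doob's inequality, the maximum over $k$ of the absolute value has second moment at most $C/m$. If $v$ lies in the $k$-th spacing, both $|v-V_{(k)}|$ and $|v-k/(m+1)|$ are $O(\|\xi\|_\infty)$. As $W$ and $G$ are $L$-Lipschitz, (7) follows.

Fix $y$, and set $u=G^{-1}(y)$ and $\tilde u=\tilde G^{-1}(y)$. We have $|Z-1|\le\epsilon$ and $W(\tilde u)=ZG(u)$, so $|\tilde u-u|\le2L\epsilon$. Also $\|w-g\|_\infty\le C\epsilon^\gamma$. Therefore
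$$|\tilde q(y)-q(y)|=\Big|\frac{Zr(\tilde u)}{w(\tilde u)}-\frac{r(u)}{g(u)}\Big|\le C\epsilon^\gamma .$$
This proves the first assertion, and also the second when $\alpha\le1$.

Suppose now that $\alpha>1$. Uniformly in $v$,
$$w(v)=g(\hat F_0(v))+O(1/m)=g(v)+g'(v)\xi(v)+O(\epsilon^\beta+1/m).$$
Since $\mathbb E\xi(v)=0$, both $\mathbb EZ-1$ and $\mathbb EW(u)-G(u)$ are $O(m^{-\beta/2})$. The identity
$$ZG(u)-W(u)=\int_u^{\tilde u}w=g(u)(\tilde u-u)+O(\epsilon^2)$$
then gives $\mathbb E\tilde u-u=O(m^{-\beta/2})$.

We need the same estimate for $\mathbb E\hat F_0(\tilde u)$, which equals $\mathbb P(V_1\le\tilde u)$ by symmetry. Recompute $\tilde u$ after replacing $V_1$ by an independent copy, and call the result $\tilde u'$. This replacement changes $w$ uniformly by $O(1/m)$, because $g$ is Lipschitz. Hence $|\tilde u'-\tilde u|\le C/m$. As $V_1$ is uniform and independent of $\tilde u'$,
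$$\mathbb P(V_1\le\tilde u)=\mathbb E\tilde u'+O(1/m)=u+O(m^{-\beta/2}).$$

To conclude, write $\tilde q(y)=\Psi(Z,\tilde u,\hat F_0(\tilde u))+O(1/m)$, where $\Psi(z,a,b)=zr(a)/g(b)$. Expand $\Psi$ to first order at $(1,u,u)$. The constant term is $q(y)$, the three linear terms have expectation $O(m^{-\beta/2})$, and the remainder is $O(\epsilon^\beta)$. Now use (7). □

4.3.2. *Proof of Lemma 10.* Differentiation gives
$$\frac{\mathcal Af^{\otimes n}}{f^{\otimes n}}(y)=\sum_ia(y_i)+\sum_{i\ne j}b(y_i,y_j),$$
where
$$a(u)=\frac{(u(1-u)f'(u))'}{f(u)},\qquad b(u,v)=\frac{\partial_u\big(\Gamma(u,v)f(u)\big)}{f(u)}\,\frac{f'(v)}{f(v)} .$$
Let $Y$ have density $f$. Then $\mathbb Ea(Y)=0$ and $\mathbb Eb(Y,v)=0$. Since $\int\Gamma(u,v)f'(v)\,dv=-H(u)$,
$$b_1(u):=\mathbb Eb(u,Y)=-\frac{(fH)'(u)}{f(u)}=-h(u)-\frac{f'(u)}{f(u)}H(u).$$
Thus $\mathbb Eb_1(Y)=0$, and $b(u,v)-b_1(u)$ is centered in each variable. Computing the variances of the three resulting sums under $f^{\otimes n}$ yields
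$$\|\mathcal Af^{\otimes n}\|_1\le\sqrt n\,\|a\|_\infty+Cn^{3/2}\|b_1\|+\sqrt2\,n\|b\|_\infty .$$
We have $\|a\|_\infty\le C(\|f''\|_\infty+\|f'\|_\infty)$ and $\|b\|_\infty\le C(1+\|f'\|^2_\infty)$. The lemma follows, because $n^{3/2}\|f'\|_\infty\|H\|\le n\|f'\|_\infty^2+n^2\|H\|^2$. □

**4.4. Proof of Theorem 3.** Formula (3) projects $(\check r_k/\sqrt d,\hat R_k)$ onto the closed convex set $\{(g/\sqrt d,G):g\in\mathcal H\}$ of $L^2\times L^2$. This set contains $(r/\sqrt d,R)$. So, for a true sample of size $k\ge1$ from $r\in\mathcal S$,
$$\mathbb E\big[d^{-1}\|\hat g-r\|^2+\|\hat G-R\|^2\big]\le\mathbb E\big[d^{-1}\|\check r_k-r\|^2+\|\hat R_k-R\|^2\big]\le2/k.\tag{8}$$

Let $e(n,n_0)$ be the maximal error of the kernel, with $e(0,\cdot)=0$. Put $\psi(n,n_0)=\sqrt d\,n/n_0+\sqrt{n/n_0^\beta}$. Suppose that $n_0\ge3$, so that $m\ge n_0/5$.

The first $k$ pseudo-observations are independent of the data given to $K_{\hat g}$. Replacing them by a true sample from $r$ therefore changes the law of the whole output by at most $e(k,m)$. Condition on this true sample, apply Proposition 2, and average. If $k\ge1$, then $k\ge n/200$ and we use (8). If $k=0$, then $n<100$ and the terms involving the pilot are bounded. In both cases,
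$$e(n,n_0)\le e(k,m)+C_1\psi(n,n_0),$$
where we may take $C_1\geq1$.

Since $k\le n/100$, $m\ge n_0/5$ and $\beta\le2$, we have $\psi(k,m)\le\psi(n,n_0)/2$. For $n_0\le2$, we have $e\le1\le2\psi$. Induction on $n$ now gives $e\le2C_1\psi$. Finally, $\sqrt{n/n_0^\beta}\le\sqrt{n/n_0^\alpha}+n/n_0$. □

**4.5. Proof of Theorem 4.** Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$, $|\varphi|\le1$ and $|\varphi'|\le1$.

4.5.1. *Proof of (i).* For an integer $J\geq1$ and $a>0$, let
$$H(u)=\frac aJ\sum_{j=0}^{J-1}\varphi\big(2J(u-\tfrac14)-j\big),\qquad h=H',\qquad r_1=1+h .$$
Both $H$ and $h$ have integral zero and are supported in $[1/4,3/4]$. Moreover, $\|h\|\asymp\|h\|_\infty\asymp a$ and $\|H\|\le C\|h\|/J$. If $a\le cJ^{-\alpha}$, then $r_1\in\mathcal H$. Put $\varepsilon=\sqrt n\|h\|$.

For uniform $U_i$, the sum $\sum h(U_i)$ has variance $\varepsilon^2$ and fourth moment at most $C\varepsilon^4$. By Hölder's inequality, its mean absolute value is at least $c_1\varepsilon$. Lemma 6 gives
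$$\|r_1^{\otimes n}-1\|_1\ge c_1\varepsilon-3\varepsilon^2 .$$

Fix $T$ equal to $1$ on $[1/4,3/4]$. Let $\bar P_0$ and $\bar P_1$ be the mixtures of $P_{1,\Phi_t}$ and $P_{r_1,\Phi_t}$ with respect to $\omega$. For $\mu(u)=\sum H(u_i)$, we have $\nabla_T\mu(u)=\sum h(u_i)$. Let $\phi$ be a function of the data with $|\phi|\le1$. Lemmas 6 and 8, with expectations under $r=1$, give
$$\int\phi\,d(\bar P_1-\bar P_0)=\mathbb E\Big[\phi\Big(\prod_ir_1(U_i)-1\Big)\Big]\le-\mathbb E[\phi\,\mu(U)S]+3\varepsilon^2 .$$
Since $\mathbb E\mu(U)^2=n\|H\|^2$,
$$\|\bar P_1-\bar P_0\|_1\le C\varepsilon\sqrt{n+n_0}/J+3\varepsilon^2.$$

Markov kernels contract the $L^1$ distance, so the triangle inequality yields
$$4\delta_{\{1,r_1\}}\ge\|r_1^{\otimes n}-1\|_1-\|\bar P_1-\bar P_0\|_1\ge\varepsilon\big(c_1-C\sqrt{n+n_0}/J-6\varepsilon\big).$$
Take $J=\lceil C'\sqrt{n+n_0}\,\rceil$ with $C'$ large, and $a=c'\min(J^{-\alpha},n^{-1/2})$ with $c'$ small. The last bracket is then at least $c_1/2$, which proves (i). □

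4.5.2. *Proof of (ii).* We compare Bayes risks on a hypercube, as do Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). The latter also use unequal prior weights. Here we average over the weights, which gives an exact formula for the loss in each coordinate.

*Step 1: the decision problem.* Put $\nu=n/D$, so that $\nu\ge D^{2\alpha}\ge1$. Let $a=c_0\nu^{-1/2}$ with $c_0\le1/2$, and take $T=\varphi'$. On the $j$-th cell $[(j-1)/D,j/D]$, define
$$r_\theta(u)=1+a\theta_j\varphi(Du-j+1),\qquad F_0(x)=\frac{j-1+\Phi_{t_j}(Dx-j+1)}D .$$
For $c_0$ small, $\mathcal S=\{r_\theta:\theta\in\{-1,1\}^D\}$ is contained in $\mathcal H$. It has dimension $D$.

Independently for each $j$, draw $\pi_j$ uniformly on $(0,1)$, set $\theta_j=1$ with probability $\pi_j$, and draw an independent $t_j$ from $\omega$. The weights $\pi_j$ are revealed. The statistician guesses $\theta$ and gains $\chi(\#\{j:\hat\theta_j=\theta_j\})$, where $\chi$ is a nondecreasing function with values in $[0,1]$, chosen in Step 3. By (1), the Bayes gain from the relative sample exceeds that from the two samples by at most $\delta_{\mathcal S}$.

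Let $n_j$ and $m_j$ be the numbers of observations of $X$ and of $X_0$ in cell $j$. Each cell has mass $1/D$ under both laws, so the counts are independent of all the parameters. Given the counts, the rescaled cells are independent problems, with relative density $1+a\theta_j\varphi$ and reference c.d.f. $\Phi_{t_j}$.

In both experiments the posterior law of $\theta$ is a product. As $\chi$ is nondecreasing, it is optimal to guess the more probable sign in each cell. Given the counts, the successes are independent. Write $p(n_j)$ for their probabilities with the relative sample, and $p^\circ(n_j,m_j)$ with the two samples. The function $p$ is nondecreasing, because observations can be ignored.

*Step 2: the loss in one cell.* Consider two laws with densities $1+\mu$ and $1-\mu$ with respect to their average. For $|\mu|\le1$,
$$\int_0^1\max\{z(1+\mu),(1-z)(1-\mu)\}\,dz=\frac{3+\mu^2}4 .$$
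The success probability, averaged over the prior weight, is thus $(3+\mathbb E\mu^2)/4$. Here $\mu$ is the posterior mean of the sign under the *symmetric* prior, and all expectations in this step refer to that prior.

For a cell with counts $(k,l)$, the relative sample gives
$$\mu(U)=\tanh\Lambda,\qquad\Lambda=\sum_{i\le k}\operatorname{artanh}(a\varphi(U_i)).$$
The two samples are functions of $U$ and of variables independent of $U$ and the sign. Their posterior mean is therefore $\hat\mu=\mathbb E[\mu(U)\mid\text{data}]$, and
$$p(k)-p^\circ(k,l)=\tfrac14\mathbb E(\mu-\hat\mu)^2\ge0.\tag{9}$$
For $k\ge1$, apply Lemma 8 for each sign and average. This gives $\mathbb E\nabla_T\mu=-\mathbb E[(\mu-\hat\mu)S]$, whence
$$\mathbb E(\mu-\hat\mu)^2\ge\frac{(\mathbb E\nabla_T\mu)^2}{C(k+l)}.\tag{10}$$

Since $T=\varphi'$,
$$\nabla_T\mu=\frac1{\cosh^2\Lambda}\sum_{i\le k}\frac{a\varphi'(U_i)^2}{1-a^2\varphi(U_i)^2}\ge a\sum_{i\le k}\frac{\varphi'(U_i)^2}{\cosh^2\Lambda}.$$
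Suppose that $k\le32\nu$, and condition on the sign. The summands of $\Lambda$ are independent, bounded by $2a\le1$, and have mean $O(a^2)$. The sum $\Lambda_{-i}$ without the $i$-th term thus has second moment at most $C$. So $|\Lambda_{-i}|\le\sqrt{2C}$ with probability at least $1/2$, independently of $U_i$. As $\mathbb E\varphi'(U_i)^2\ge\|\varphi'\|^2/2$, we obtain $\mathbb E\nabla_T\mu\ge cka$.

Define the event
$$\mathcal G_j=\{\nu/2\le n_j\le32\nu,\ m_j\le32n_0/D\}.$$
By (9) and (10),
$$p(n_j)-p^\circ(n_j,m_j)\ge\eta\,\mathbf 1_{\mathcal G_j},\qquad\eta:=\min\Big\{\frac{c_2n}{n+n_0},\frac1{\sqrt D}\Big\},\tag{11}$$
for some $c_2>0$. The Paley–Zygmund inequality gives $\mathbb P(n_j\ge\nu/2)\ge1/8$. Two applications of Markov's inequality then give $\mathbb P(\mathcal G_j)\ge1/16$.

*Step 3: adding the losses.* Let $\zeta_1,\dots,\zeta_D$ be independent uniform variables, independent of the counts. Set
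$$B_j=\mathbf 1\{\zeta_j\le p(n_j)\},\qquad B_j'=\mathbf 1\{\zeta_j\le p(n_j)-\eta\mathbf 1_{\mathcal G_j}\},$$
and $\Sigma=\sum B_j$, $\Sigma'=\sum B'_j$. By Step 1 and (11),
$$\delta_{\mathcal S}\ge\mathbb E\chi(\Sigma)-\mathbb E\chi(\Sigma').$$

For $i\ne j$, the conditional law of $n_j$ given $n_i$ is binomial with $n-n_i$ trials. Hence $\mathbb E[p(n_j)\mid n_i]$ is nonincreasing in $n_i$, while $p(n_i)$ is nondecreasing. It follows that $\operatorname{Cov}(B_i,B_j)\le0$ and $\operatorname{Var}\Sigma\le D/4$. The mixed sums $\Sigma_j=\sum_{i<j}B'_i+\sum_{i>j}B_i$ therefore satisfy
$$\mathbb E|\Sigma_j-\mathbb E\Sigma|\le\sqrt D/2+1+\eta D\le3\sqrt D .$$
So $|\Sigma_j-\mathbb E\Sigma|\le96\sqrt D$ with probability at least $31/32$.

Let $\chi$ increase linearly from $0$ to $1$ on $[\mathbb E\Sigma-97\sqrt D,\ \mathbb E\Sigma+97\sqrt D]$, and be constant on either side. Replace $B_j$ by $B'_j$ one index at a time, and integrate out $\zeta_j$:
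$$\mathbb E\chi(\Sigma)-\mathbb E\chi(\Sigma')=\eta\sum_{j=1}^D\mathbb E\big[\mathbf 1_{\mathcal G_j}\big(\chi(\Sigma_j+1)-\chi(\Sigma_j)\big)\big]\ge\frac{\eta D}{194\sqrt D}\Big(\frac1{16}-\frac1{32}\Big).$$
Thus $\delta_{\mathcal S}\ge c\eta\sqrt D$, which is (ii). In both parts, all the reference laws used have $C^\infty$ densities with values in $[1/2,2]$. □

**4.6. Proof of Theorem 5.** For $r\in\mathcal H$, a projection density estimator on a space of dimension $N$, based on $k$ observations, has integrated variance at most $LN/k$. Use piecewise polynomials of degree $\ell$ on $\lceil k^{1/(2\alpha+1)}\rceil$ equal cells. By Taylor's formula, the quadratic risk is at most $Ck^{1/(2\alpha+1)}/k$. Hence $\mathcal H$ satisfies (E) with constant $Cn^{1/(2\alpha+1)}$.

If $\mathcal S$ lies in an affine space of dimension $d$, only $d$ orthonormal coordinates need to be estimated, and there is no bias. Then (E) also holds with constant $Ld$. Theorem 3 gives the upper bounds in (4) and (5).

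If $n>n_0$, Theorem 4(ii) with $D=1$ bounds both left-hand sides below by a constant. If $n\le n_0$, combine Theorem 4(i) with Theorem 4(ii). Take $D=\lfloor n^{1/(2\alpha+1)}\rfloor$ for (4), and the minimum of this number and $d$ for (5). □
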